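# Dynamic Token Selection without an Importance Function: Transformers Are Near-Minimax Optimal for Deletion-Stable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are believed to handle long inputs because only a few input-dependent tokens matter for each prediction. Existing rates for this setting assume a mechanism that identifies those tokens, such as sorting by a well-separated importance score. We assume only that every input contains $k$ tokens such that deleting any of the others leaves the output unchanged. We prove that attention can then always find $k$ tokens that give the correct output. For a vocabulary of size $Q$ and fixed $k$, a softmax Transformer does so with polylogarithmic depth and $\tilde O(Q^{2k})$ parameters, whatever the context length, and the exponent $2k$ is optimal. For $b$-Hölder functions of $d$-dimensional tokens, the minimax rate is $n^{-2b/(2b+2kd)}$ at every context length, and Transformers attain it up to logarithmic factors. Thus an unknown selection rule exactly doubles the effective dimension. For mixed and anisotropic smoothness, we find the threshold above which the known exponent survives the removal of the importance function. Finally, training on inputs of length at most $2k$ suffices for prediction at all lengths.

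## 1. Introduction

Takakura and Suzuki (2023) showed that Transformers avoid the curse of dimensionality even when the important tokens change with the input. Their target first sorts the tokens by an *importance function* and then applies a function of mixed or anisotropic smoothness. Consecutive importance scores must be separated by a margin on the whole support. Nishikawa and Suzuki (2025) obtained the same rate for state space models under the same assumptions.

This explanation has two limitations. First, sorting by a score is already an attention mechanism, so the structure that favors Transformers is built into the target. Second, the margin excludes basic input laws, including independent uniform tokens.

The experiment of Takakura and Suzuki points to a weaker property. They mask most patches of an image and observe that a few image-dependent patches sustain the prediction. No score appears in this observation. We ask whether such a property alone makes a function learnable, whether attention can exploit it, and what it costs not to know how the tokens are chosen.

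We formalize the property as *stability under deletion*. Our contributions are as follows.

- **Stability implies that attention suffices.** One fixed family of attention chains, each of length at most $8k^3$, reaches all the tokens needed by every stable function (Theorem 4.1). A Transformer of essentially optimal size then selects $k$ tokens that give the correct output (Theorem 4.2). Its depth, width and number of parameters do not depend on the context length.
- **We determine the cost of an unknown selection rule.** For Hölder targets, the effective dimension is exactly $2kd$, against $kd$ for known positions (Theorem 5.1). No margin and no condition on the input law are needed.
- **We determine when the importance function can be dropped.** Suppose the $j$-th most important token has smoothness of order $j^\alpha$. The exponent of Takakura and Suzuki holds for arbitrary stable selection if $\alpha>1$. No polynomial rate exists if $\alpha<1$ (Theorem 5.2).
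- **Short training inputs suffice.** A Transformer computed in polynomial time from inputs of length at most $2k$ is accurate under every test distribution. Length $2k-1$ is not enough (Theorem 5.3).

### 1.1. Other Related Works

Lai and Sun (2026) give minimax rates for Transformers with Hölder targets at a fixed length. Furuya et al. (2026) give length-independent logarithmic rates for regular token paths. Kawata and Suzuki (2026) analyze a specified recall mechanism on measure-valued contexts. Golowich et al. (2025) prove length generalization for an idealized attention class when $k$ relevant tokens are planted in an independent background. Our results specify neither a selection mechanism nor a background law.

The closest structural work comes from logic. Sankaran et al. (2012) introduced preservation under substructures modulo bounded *cores*, and we borrow their term. Their Lemma 9 is the Boolean case of formula (4) below, which expresses a stable function through inputs of length at most $2k$. Together with Pin and Weil (1997) and Schwentick et al. (2002), it implies that exactly stable Boolean functions on all words are determined by "turtle programs". These are also called rankers (Weis and Immerman, 2009), and we call them routes. Theorem 4.1 adds a route length independent of the alphabet and a route count with exponent $2k$. It also covers approximate stability, real values and restricted domains.

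The proof of Theorem 4.2 adapts the idea of eliminating candidates in a tournament from Cai (2007). Related stability notions occur in sample compression (Bousquet et al., 2020) and feature attribution (Xue et al., 2023).

### 1.2. Notations

Let $[\ell]=\{1,\dots,\ell\}$ and $\eta(t)=\max\{t,0\}$. For a sequence $X$ of length $\ell$ and $J\subset[\ell]$, the subsequence $X_J$ keeps the entries in $J$ in their original order. A *factor* of a word is a contiguous subsequence.

The letter $C$ denotes absolute constants that may change between occurrences. Constants hidden in $\lesssim$ and $\asymp$ may depend on the noise level and the parameters of the function class. They never depend on the sample size $n$, the maximum length $V$, the target, its domain or the input law.

## 2. Problem Settings

### 2.1. Non-parametric Regression Problems

A token is a pair $(c,v)\in\mathcal X=[Q]\times[0,1]^d$ of a *label* and a *value*. The case $Q=1$ gives purely continuous tokens, and $d=0$ gives a finite vocabulary. For $V\ge2$, let $\mathcal X^{\le V}$ be the set of sequences of length at most $V$. We write $w(X)$ for the word of labels of $X$. A *domain* is a measurable set $\Omega\subset\mathcal X^{\le V}$ closed under taking subsequences.

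Let $F:\Omega\to[-1,1]$, and let $P_X$ be any distribution on the nonempty sequences in $\Omega$. We observe $n$ independent pairs
$$Y^{(i)}=F(X^{(i)})+\xi^{(i)},\qquad X^{(i)}\sim P_X,\quad \xi^{(i)}\sim N(0,\sigma^2),$$
where $\sigma>0$ and the noise is independent of the inputs. The risk is $\mathcal R(\hat F,F)=\mathbb E\|\hat F-F\|_{2,P_X}^2$. An empirical risk minimizer (ERM) is a least squares estimator over a given class.

### 2.2. Transformer Architecture

The architecture has three components.

(i) The embedding layer maps the $j$-th token to $z_j=(e_{c_j},v_j,1,j,j^2)$, where $e_c$ is a one-hot vector.

(ii) A causal self-attention layer is
$$g(Z)_i=z_i+\sum_h W^V_hZ_{[i]}\operatorname{Softmax}\big((W^K_hZ_{[i]})^\top W^Q_hz_i\big).$$

(iii) A position-wise FNN layer is $f(z)=W_2\,\eta(W_1z+b_1)+b_2$.

A Transformer applies the embedding and then a sequence of blocks $f\circ g$. Its output is read at the last position. By causality, the same pass gives the output for every prefix, so the network also represents a sequence-to-sequence map.

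A Transformer has *size* $(M,S,B)$, with $M\le S$ and $B\ge1$, if it has at most $M$ blocks and at most $S$ nonzero parameters, all dimensions and head counts are at most $S$, and all parameters lie in $[-B,B]$. Let $\mathcal T(M,S,B)$ be the class of such networks with scalar output clipped to $[-1,1]$.

## 3. Function Spaces

### 3.1. Stability under Deletion

**Definition 3.1.** Let $X\in\Omega$ have length $\ell$. A set $A\subset[\ell]$ is an *$\varepsilon$-core* of $X$ if
$$|F(X_J)-F(X_{J'})|\le\varepsilon\qquad\text{for all }J,J'\subset[\ell]\text{ containing }A.$$
For $k\ge1$, the function $F$ is *$(k,\varepsilon)$-stable* if every $X\in\Omega$ has an $\varepsilon$-core with at most $k$ elements. It is *$(k,\varepsilon)$-label-stable* if, in addition, membership in $\Omega$ depends only on the label word, and all sequences with the same label word share such a core.

A superset of a core is a core, so cores of nonempty sequences can be taken nonempty. Cores need not be unique or consistent across inputs. For $d=0$ the two notions of stability coincide.

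The following functions are stable with $\varepsilon=0$.

- The maximum of any function over all subsequences of length at most $k$.
- The radius of the smallest Euclidean ball containing the values, with $k=d+1$.
- Any function of $k$ tokens picked in turn, where each pick maximizes a score, with ties broken to the left or right. The score may depend on the candidate token, the earlier picks and their relative order.

The last example covers associative recall and multi-hop retrieval. Sorting by an importance function is the special case of one fixed score attached to each token. Takakura and Suzuki assume that the bounded scores of ranks $j$ and $j+1$ differ by at least $cj^{-\beta}$. Rounding the scores to $O(k^\beta)$ levels then preserves the top $k$ tokens. Their selection is therefore label-stable once the rounded score is taken as the label.

### 3.2. Hölder and Piecewise Smoothness

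From here on, $d\ge1$ whenever smoothness is involved.

**Definition 3.2.** For $0<b\le1$, the class $\mathcal H_k^b$ consists of all $(k,0)$-stable functions $F:\Omega\to[-1,1]$, on all domains $\Omega$, such that $|F(X)-F(X')|\le\|X-X'\|_\infty^b$ whenever $w(X)=w(X')$.

In this class the cores may depend arbitrarily on the continuous values.

For the second class, fix $a\in\mathbb R^{d\times\mathbb N}$ with $a_{ij}\ge c_0j^\alpha$, where $c_0,\alpha>0$. For a periodic function $f$ on $[0,1]^{d\times\ell}$ and $s\in\mathbb N_0^{d\times\ell}$, let $\delta_s(f)$ be the part of its Fourier series with frequencies $\lfloor2^{s_{ij}-1}\rfloor\le|r_{ij}|<2^{s_{ij}}$. As in Takakura and Suzuki (2023), we consider two kinds of smoothness:

- mixed: $\gamma(s)=\sum a_{ij}s_{ij}$ and $a^\dagger=\min a_{ij}$;
- anisotropic: $\gamma(s)=\max a_{ij}s_{ij}$ and $a^\dagger=(\sum a_{ij}^{-1})^{-1}$.

**Definition 3.3.** The class $\mathcal P^\gamma$ consists of all $F:\Omega\to[-1,1]$ such that:

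1. $F$ is $(k,2^{1-c_0k^\alpha})$-label-stable for every $k\ge1$.
2. For each label word of $\Omega$, the restriction of $F$ to that word is, after some permutation of the tokens, a continuous periodic function $f$ with $\|\delta_s(f)\|_\infty\le2^{-\gamma(s)}$ for all $s$.

There can be exponentially many label words, and each has its own permutation and its own smooth function. Only stability relates them.

## 4. Approximation Error Analysis

### 4.1. A Universal Set of Important Tokens

For a word $w\in[Q]^\ell$ and $0\le p\le\ell+1$, define the *hops*
$$\operatorname{next}_c(p)=\min(\{j>p:w_j=c\}\cup\{\ell+1\}),\qquad \operatorname{prev}_c(p)=\max(\{j<p:w_j=c\}\cup\{0\}).$$
One attention head performs one hop (Lemma A.4). A *route* starts at $0$ or at $\ell+1$ and performs a fixed sequence of hops.

**Theorem 4.1.** For all $k$ and $Q$, there is a list of $N\le Q^{2k}(2k)^{Ck}$ routes, each with at most $8k^3$ hops, with the following property. Let $R(w)\subset[\ell]$ be the set of their endpoints that lie inside $w$. For every $(k,\varepsilon)$-label-stable $F$, every $X\in\Omega$ and every $J\supset R(w(X))$,
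$$|F(X_J)-F(X)|\le10k^2\varepsilon .$$

The proof is in Appendix B. The list depends on neither $F$ nor $V$. Conversely, the positions visited by any fixed list of routes form a core for every function of the visited tokens. Hence a function is exactly label-stable, with a core size independent of $V$, if and only if it is a function of the tokens visited by a fixed finite system of attention hops.

### 4.2. Dynamic Token Selection

Theorem 4.1 leaves about $Q^{2k}$ tokens, and trying all their $k$-subsets would cost $Q^{2k^2}$. An adaptive search avoids this cost. Put $\Lambda=2k\log_2(2Q)$.

**Theorem 4.2.** Let $F$ be $(k,\varepsilon)$-label-stable. Let $G$ be a bounded function on nonempty sequences of length at most $2k$, with $|G-F|\le\varepsilon$ on those in $\Omega$. There is a rule $w\mapsto\hat A(w)$ that selects between $1$ and $k$ positions and satisfies
$$|F(X)-G(X_{\hat A(w(X))})|\le24k^2\varepsilon\qquad\text{for all nonempty }X\in\Omega.$$
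For every $\delta\in(0,1)$, a Transformer of size
$$M\le\Lambda^C,\qquad S\le(d+1)\,Q^{2k}\Lambda^{Ck},\qquad B\le(2SV/\delta)^C$$
outputs the one-hot labels and the values of $X_{\hat A}$, padded with blanks, with uniform error at most $\delta$. The construction uses $F$ only through $G$.

See Appendix C for the proof. The exponent $2k$ cannot be improved. For $d=0$, $V\ge2k$ and $Q$ divisible by $2k$, any class $\mathcal T(M,S,B)$ that approximates every $(k,0)$-stable function uniformly within $1/3$ satisfies
$$CSM^2\log(2SBV)\ge(Q/2k)^{2k}.\tag{1}$$
This is shown in Appendix E.

### 4.3. Hölder and Piecewise Smoothness

**Theorem 4.3.**

(a) Let $F\in\mathcal H_k^b$ and let $q\ge2$ be an integer. For every $P_X$, some $\hat F\in\mathcal T(M,S,B)$ satisfies $\|\hat F-F\|_{2,P_X}\lesssim q^{-b}$, where
$$M\lesssim(\log q)^C,\qquad S\lesssim q^{2kd}(\log q)^{Ck},\qquad\log B\lesssim\log(qV).$$

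(b) Let $F\in\mathcal P^\gamma$ with $\alpha>1$. Put $K=\exp(C_1T^{1/\alpha}\log(QT))$, where $C_1$ depends only on $a,c_0,\alpha,d$. For all large $T$, some $\hat F\in\mathcal T(M,S,B)$ satisfies $|\hat F-F|\le K2^{-T}$ on all nonempty sequences in $\Omega$, where
$$M\le K,\qquad S\le K2^{T/a^\dagger},\qquad\log B\le K\log V.$$

See Appendix D for the proof.

## 5. Estimation Error Analysis

We first determine the minimax rate for Hölder targets.

**Theorem 5.1.** For every $V\ge2k$,
$$\inf_{\hat F}\ \sup_{F\in\mathcal H_k^b,\ P_X}\mathcal R(\hat F,F)\asymp n^{-\frac{2b}{2b+2kd}}.$$
The ERM over the class in Theorem 4.3(a), with $q=\lceil n^{1/(2b+2kd)}\rceil$, satisfies
$$\mathcal R(\hat F,F)\lesssim n^{-\frac{2b}{2b+2kd}}(\log n)^{Ck}\log V.$$

The proof is in Appendix E. With known positions, the classical rate is $n^{-2b/(2b+kd)}$. The extra $kd$ dimensions arise because two groups of $k$ tokens can compete, and the winner can depend on both groups in an essentially arbitrary way.

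Next we remove the importance function from the piecewise smooth setting.

**Theorem 5.2.**

(a) Let $F\in\mathcal P^\gamma$ with $\alpha>1$. The ERM over the class in Theorem 4.3(b), with $T=\frac{a^\dagger}{2a^\dagger+1}\log_2n$, satisfies
$$\mathcal R(\hat F,F)\le n^{-\frac{2a^\dagger}{2a^\dagger+1}}\exp\!\big(C_2(\log n)^{1/\alpha}\log(Q\log n)\big)\log V$$
for large $n$, where $C_2$ depends only on $a,c_0,\alpha,d,\sigma$. No estimator attains a larger exponent for all $V$.

(b) If $\alpha<1$, $Q\ge2$ and $V\ge\log_2n+2$, the minimax risk over $\mathcal P^\gamma$ is at least $2^{-2c_0(\log_2n+2)^\alpha}/8$.

See Appendix F for the proof. The middle factor in (a) is $n^{o(1)}$ whenever $Q$ is polylogarithmic in $n$, which covers the rounded importance scores of Section 3.1. For mixed smoothness, Takakura and Suzuki obtain a polynomial rate for every $\alpha>0$. Part (b) shows that below $\alpha=1$ such a rate requires an assumption on the selection mechanism beyond stability.

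The last result needs neither empirical risk minimization nor long training inputs.

**Theorem 5.3.** Let $F\in\mathcal H_k^b$ have domain $\mathcal X^{\le V}$, with $V\ge2k$. Suppose each training input has length uniform on $[2k]$ and independent uniform tokens. A randomized algorithm using polynomially many arithmetic operations in $n$ outputs a Transformer $\hat F$ such that, for every test distribution $P'$ on nonempty sequences in $\mathcal X^{\le V}$,
$$\mathbb E\|\hat F-F\|_{2,P'}^2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2b}{2b+2kd}}.$$
If $k\ge2$, $Q\ge2k$ and all training inputs are shorter than $2k$, every estimator has worst-case test risk at least $1/4$.

See Appendix G for the proof.

## 6. Conclusion

The statistical theory of dynamic token selection does not need an importance function. If the output is stable under deleting all but a few tokens, attention can find suitable tokens, and the statistical cost does not grow with the context length beyond a logarithm. For Hölder targets that cost is an exact doubling of the dimension.

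The analysis requires stability on all subsequences of the inputs and measures smoothness in the supremum norm. The weights grow polynomially with $V$. The boundary case $\alpha=1$ and the minimax rate for $b>1$ remain open.

## A. Auxiliary Lemmas

**Lemma A.1** (Schmidt-Hieber, 2020, Lemma 4; Takakura and Suzuki, 2023, Theorem 5.2). Let $\mathcal F$ be a class of functions bounded by $1$, and let $\mathcal N\ge3$ bound its $\delta$-covering number in the supremum norm, with $0<\delta<1$. An ERM over $\mathcal F$ satisfies
$$\mathcal R(\hat F,F)\le4\inf_{G\in\mathcal F}\|G-F\|_{2,P_X}^2+C(1+\sigma^2)\Big(\frac{\log\mathcal N}{n}+\delta\Big).$$

**Lemma A.2.** The $\delta$-covering number of $\mathcal T(M,S,B)$ satisfies $\log\mathcal N\le CSM^2\log(2SBV/\delta)$.

*Proof.* We follow the covering argument of Takakura and Suzuki. Attention weights sum to one, so all hidden states are bounded by $\Theta=(2SBV)^{CM}$. This bound does not involve the query or key matrices.

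Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ (Edelman et al., 2022, Corollary A.7). On states bounded by $\Theta$, each block is therefore $\Theta^C$-Lipschitz in its input and its parameters. The network is then $\Theta^{CM}$-Lipschitz in its parameters. There are at most $(2S)^{CS}$ choices of dimensions, head counts and parameter support. For each choice, discretize the nonzero parameters with mesh $\delta\Theta^{-CM}$. ∎

A *hard* Transformer replaces softmax by selection of the position with the highest score.

**Lemma A.3.** Consider a hard Transformer of size $(M,S,B)$ in which the highest score always exceeds the other scores by at least $1$. Multiply its query matrices by any $\chi\ge CM^2\log(2SBV/\delta)$ and use softmax. The output changes by at most $\delta$.

*Proof.* Both networks have states bounded by $\Theta$. Let $e_m$ be the largest difference between their states after $m$ blocks. The unscaled scores of the next block differ by at most $\Theta^Ce_m$. If this is at most $1/4$, the gap remains at least $1/2$, and the softmax vector is within $2Ve^{-\chi/2}$ of the hard selection in $\ell_1$. Hence $e_{m+1}\le\Theta^C(e_m+e^{-\chi/2})$. By induction from $e_0=0$, the stated $\chi$ preserves the gap in every block and gives $e_M\le\delta$. ∎

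A *hop circuit* has wires that carry bits or positions in $\{0,\dots,\ell+1\}$. Its inputs are constant bits and the positions $0$ and $\ell+1$. It has four kinds of gates: Boolean gates of fan-in at most two, comparisons $1[p<p']$, selectors that choose one of two positions according to a bit, and hops. It can test labels, since for $p\in[\ell]$ we have $w_p=c$ if and only if $\operatorname{next}_c(\operatorname{prev}_c(p))=p$.

**Lemma A.4.** Suppose a hop circuit with $s$ gates and depth $t\ge1$ outputs $k$ positions. A Transformer with $M\le Ct$, $S\le Ct(s+k(Q+d))$ and $B\le(2SV/\delta)^C$ returns the tokens at these positions within $\delta$. It returns blanks for positions outside $[\ell]$.

*Proof.* We construct a hard Transformer in which position $i$ runs the circuit on the first $i$ tokens. All scores $\tau_j$ below are integers. Replacing $\tau_j$ by $V\tau_j+j$ breaks ties to the right and creates a gap of at least $1$. Terms independent of $j$ can be dropped from a score, after which all the scores below are bilinear in stored coordinates.

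*Previous occurrences.* Let $j^-=\operatorname{prev}_{w_j}(j)$. We compute it with an induction head (Olsson et al., 2022). A first head with score $-(j-i+1)^2$ stores $\tilde e_i=e_{w_{i-1}}$ at position $i$. An FNN sets $\tilde e_1=0$ and stores $1[i=1]=\eta(2-i)$. A second head with score $2\langle e_{w_i},\tilde e_j\rangle+1[j=1]$ selects $j=i^-+1$. It copies $j-1$ and $j^2-2j+1$. Every position $j$ now holds $j^-$ and $(j^-)^2$.

*Hops.* Let $o_1<\dots<o_m$ be the occurrences of $c$ in $[i]$, and let $o_0=0$. For $\operatorname{next}_c(p)$ use the score
$$100V^2\,1[w_j=c]-(4j^--4p-1)^2,$$
and copy $(1[w_j=c],j^-,j)$. The first entry detects the case $m=0$, where the answer is $i+1$. Otherwise the head returns the pair $(o_{r-1},o_r)$ whose first entry is nearest to $p+1/4$. If an occurrence to the right of $p$ exists, the first such occurrence belongs to this pair. So $\operatorname{next}_c(p)$ is the smallest member of the pair that exceeds $p$, or $i+1$ if there is none.

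For $\operatorname{prev}_c(p)$, replace the square by $(4j-4p+1)^2$. Take the largest member of the returned pair below $p$, or $0$ if there is none or if $m=0$.

*Other gates.* Boolean gates need a constant number of ReLU units. A comparison is $\eta(p'-p)-\eta(p'-p-1)$. A selector with bit $\iota$ is $\eta(p-2V(1-\iota))+\eta(p'-2V\iota)$. Stored coordinates pass through FNN layers by $z=\eta(z)-\eta(-z)$.

Finally, the score $-(j-p)^2$ fetches the token at $p$, and an FNN blanks it if $p\notin[i]$. All weights are at most $CV^3$. Lemma A.3 completes the proof. ∎

## B. Proof of Theorem 4.1

**The routes.** For a nonempty word $u$, a *$u$-run* is a prefix of the sequence of right hops that spells $u^{2k}$, or a prefix of the sequence of left hops that spells $u^{2k}$ backwards. For every word $y$ with $1\le|y|\le2k$, list all routes that concatenate at most $2k$ runs, each a $u$-run for some factor $u$ of $y$.

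A run has at most $4k^2$ hops, and each $y$ admits at most $33k^4$ runs. So $N\le4kQ^{2k}(33k^4)^{2k}$, and each route has at most $8k^3$ hops. The list is closed under prefixes. Deleting positions outside $R=R(w)$ therefore changes no hop of any listed route. With the natural identification of positions,
$$R(w_J)=R(w)\qquad\text{whenever }J\supset R(w).\tag{2}$$

**Step 1: an unvisited position is surrounded by repetitions.** Let $E\subset[\ell]$ with $|E|\le2k$, and let $e\in E\setminus R$. We claim that there are positions $p<e<p'$ with the following property. For $E'=E\cap(p,p')$ and $u=w_{E'}$, the word $u^{2k}$ occurs as a subsequence both in the open interval $(p,\min E')$ and in the open interval $(\max E',p')$.

Start with $p=0$ and $p'=\ell+1$. We maintain that after $t$ updates, $|E'|\le2k-t$, and both $p$ and $p'$ are endpoints of routes with at most $t$ runs for the word $y=w_E$. Since $e\in E'$, we have $t<2k$. Also, $u$ is a factor of $y$.

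Follow the full right $u$-run from $p$ and the full left $u$-run from $p'$. If the first stays below $\min E'$ and the second stays above $\max E'$, the claim holds.

Otherwise, by symmetry, let $r$ be the first position of the right run with $r\ge\min E'$. The hop to $r$ started below $\min E'$ and sought a label that occurs in $E'$. Hence $r\le\max E'$. The position $r$ ends a listed route, so $r\ne e$. Replace $p$ by $r$ if $r<e$, and replace $p'$ by $r$ if $r>e$. This removes $\min E'$ or $\max E'$ from $E'$ and preserves the invariant. The process must stop, which proves the claim.

**Step 2: deleting one unvisited position.** We show that for $e\notin R$,
$$|F(X)-F(X_{[\ell]\setminus e})|\le(4k+5)\varepsilon.\tag{3}$$

Let $A\subset[\ell]$ and $A'\subset[\ell]\setminus e$ be cores of size at most $k$ for the words $w$ and $w_{[\ell]\setminus e}$. If $e\notin A$, then (3) is immediate. Otherwise apply Step 1 to $E=A\cup A'$. Write $X_E=YUY'$ with $U=X_{E'}$, and let $U^-$ be $U$ without the token at $e$.

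Step 1 provides $2k$ copies of the label word of $U$ on each side of $E'$. Overwrite their values by those of $U$. This changes neither $w$ nor $X_E$, so the new sequence lies in $\Omega$, and $A$ and $A'$ remain cores. It contains $YU^{4k+1}Y'$ as a subsequence. Put
$$H=F(YU^{4k+1}Y'),\qquad H_{i,j}=F(YU^iU^-U^jY')\quad(i+j\le4k).$$
Comparing with $X_E$ through the core $A$, and with $X_{E\setminus e}$ through the core $A'$, gives
$$|F(X)-H|\le2\varepsilon,\qquad|F(X_{[\ell]\setminus e})-H_{2k,2k}|\le2\varepsilon.$$

A core of $YU^{4k+1}Y'$ of size at most $k$ misses one of the copies of $U$ numbered $k+1,\dots,2k+1$. Hence $|H-H_{i,4k-i}|\le\varepsilon$ for some $k\le i\le2k$.

Similarly, if $i>k$, a core of $YU^iU^-U^jY'$ misses one of the first $i$ copies, so $|H_{i,j}-H_{i-1,j}|\le\varepsilon$. The same holds for $j$. Both $H_{i,4k-i}$ and $H_{2k,2k}$ are therefore within $2k\varepsilon$ of $H_{k,k}$. Adding these bounds gives (3).

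**Step 3: deleting all unvisited positions.** Let $J\supset R$, and let $A$ be a core of $X$ of size at most $k$. Then $|F(X)-F(X_{J\cup A})|\le\varepsilon$. Delete the elements of $A\setminus J$ one at a time. By (2), inequality (3) applies to each deletion. The total change is at most $\varepsilon+k(4k+5)\varepsilon\le10k^2\varepsilon$. ∎

## C. Proof of Theorem 4.2

Fix a nonempty label word $w$ of $\Omega$, of length $\ell$, and let $R=R(w)$. Note that $1\in R$. We describe a deterministic search and then implement it as a hop circuit.

**Candidates.** A *candidate* is a nonempty set $A\subset[\ell]$ with $|A|\le k$. For nonempty sets of size at most $2k$, define
$$\Delta(A,A')=\sup_{X:\,w(X)=w}|G(X_A)-G(X_{A'})|.$$
This is a pseudometric. It depends only on the labels of $A$ and $A'$ and on how the two sets interleave, including which elements coincide. A candidate $A'$ *refutes* a candidate $A$ if $\Delta(A,A\cup A')>3\varepsilon$. We use two facts.

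(F1) If neither of two candidates refutes the other, their distance is at most $6\varepsilon$.

(F2) For every $P\subset[\ell]$, some candidate $A^*\subset R\cup P$ is refuted by no candidate contained in $P$, and satisfies $|G(X_{A^*})-F(X)|\le(10k^2+2)\varepsilon$ whenever $w(X)=w$.

Fact (F1) is the triangle inequality. For (F2), take a nonempty core for the word $w_{R\cup P}$, and use $|G-F|\le\varepsilon$ and Theorem 4.1.

**Cells and weights.** The search maintains a growing set $P\subset[\ell]$ of *pivots*, initially empty. The pivots divide $[\ell]$ into *segments*: the single pivots and the *gaps* between and around them. Let $\mu(I)$ be the number of listed routes that end in a gap $I$. Give each pivot weight $1$, and give each gap weight
$$\omega(I)=4(k+1)\mu(I)^2.$$

Two candidates belong to the same *cell* if they have the same size and, for every $i$, their $i$-th elements have the same label and lie in the same segment. The weight of a cell is the product of the weights of these segments, with multiplicity.

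A cell is *alive* if it has positive weight and no candidate contained in $P$ refutes its members. This is well defined, because all members of a cell interleave with $P$ in the same way. The cell of $A^*$ in (F2) is alive, so the total alive weight is always at least $1$. Initially it is at most
$$W_0=k\big(4(k+1)QN^2\big)^k,\qquad\log W_0\le\Lambda^C.$$

**Opening a cell.** To *open* an alive cell, add its leftmost member to $P$. For each gap $I$ that it uses, also add a median of the route endpoints in $I$, counted with multiplicity. This adds at most $2k$ pivots.

Each used gap has $\mu(I)\ge1$. It is split into at most $k+1$ pivots and into gaps $I'$ with $\mu(I')\le\mu(I)/2$. Their total weight is at most
$$(k+1)+2(k+1)\mu(I)^2\le\tfrac34\omega(I).$$
Other segments are unchanged.

Every new cell lies in an old cell $\Gamma'$. Expanding the product that defines the weight shows that the new cells inside $\Gamma'$ have total weight at most $\omega(\Gamma')$. If $\Gamma'$ shares a gap with the opened cell, this total is at most $\frac34\omega(\Gamma')$. Cells inside a dead cell are dead.

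If two cells share no gap, all pairs of their members interleave in the same way. Distance and refutation are then properties of the two cells. We say that:

- $\Gamma$ *hits* $\Gamma'$ if they share a gap, or if they share no gap and $\Gamma$ refutes $\Gamma'$;
- $\Gamma$ and $\Gamma'$ are *close* if they share no gap and have distance at most $6\varepsilon$.

If $\Gamma$ hits $\Gamma'$, then opening $\Gamma$ leaves alive weight at most $\frac34\omega(\Gamma')$ inside $\Gamma'$. By (F1), any two cells, possibly equal, are close or one of them hits the other.

**The search.** Repeat the following round.

1. Choose an alive cell $\Gamma$ such that the alive cells that it hits or is close to carry at least half of the alive weight. Open $\Gamma$, and let $A$ be its leftmost member.
2. Call a cell *near* if its members have distance at most $6\varepsilon$ from $A$, and *far* if they have distance more than $12\varepsilon$. These notions are well defined because $A\subset P$. While alive cells of both kinds exist, open an alive cell of one kind that hits at least half of the alive weight of the other kind.
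3. If no far cell is alive, return $\hat A=A$.

The cell in Step 1 exists by averaging over ordered pairs of alive cells with product weights. A near cell and a far cell are never close, so one of them hits the other. The same averaging over near–far pairs gives the cell in Step 2.

Each opening in Step 2 multiplies the product of the near and far alive weights by at most $7/8$. Weights are integers, so Step 2 ends after at most $C\log W_0$ openings.

If a round does not return, no near cell is alive at its end. The old cells close to $\Gamma$ have then lost all their alive weight, and those hit by $\Gamma$ have lost at least a quarter. The total alive weight is thus multiplied by at most $7/8$. Since it stays at least $1$, the search returns within $C\log W_0$ rounds. It makes at most $\Lambda^C$ openings in total, and $|P|\le\Lambda^C$ throughout.

At termination, the cell of $A^*$ for the final $P$ is alive and hence not far. Therefore
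$$|F(X)-G(X_{\hat A})|\le(10k^2+2)\varepsilon+12\varepsilon\le24k^2\varepsilon.$$

**Implementation.** Compute the $N$ route endpoints and sort them. Batcher's (1968) network does this with $O(N\log^2N)$ comparators and depth $O(\log^2N)$. Keep $P$ as a sorted list without repetitions, padded with $\ell+1$, and number the segments from left to right, allowing empty gaps.

A cell is described by at most $k$ pairs (label, segment number). There are at most $D=Q^k\Lambda^{Ck}$ descriptors. One step of the search requires the following computations.

- For each gap, compare all route endpoints with its boundaries, count in binary, and select the median from the sorted list. This takes $N\Lambda^C$ gates in total.
- For each descriptor, construct the leftmost member greedily, using right hops in gaps and label tests at pivots. This also decides whether the cell is nonempty. Compute its weight in binary. This takes $D\Lambda^C$ gates.
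- Hard-wire, for every pair of descriptors, whether they share a gap. For pairs that do not, hard-wire refutation and the comparisons of $\Delta$ with $6\varepsilon$ and $12\varepsilon$. These constants depend only on the descriptors, $G$ and $\varepsilon$. Candidates contained in $P$, including $A$, correspond to the nonempty descriptors that use no gap. Hence the alive, near and far indicators, and all weight sums in Steps 1 and 2, take $D^2\Lambda^C$ gates.
- Select the first qualifying descriptor and update $P$.

With balanced trees for sums and selections, each step has depth at most $\Lambda^C$. Unroll both loops to their maximum lengths, using selectors to freeze the state once a loop has ended. The resulting circuit has at most $Q^{2k}\Lambda^{Ck}$ gates and depth at most $\Lambda^C$. Lemma A.4 gives the Transformer. ∎

## D. Proof of Theorem 4.3

**(a)** For a shift $t\in[1/4,3/4]$, give the token $(c,v)$ the refined label $(c,\lfloor qv+t\rfloor)$, with the floor taken coordinatewise. There are $Q'=Q(q+1)^d$ refined labels. The refined words of the sequences in $\Omega$ form a domain $\Omega'$.

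For $w\in\Omega'$, choose $X^w\in\Omega$ with refined word $w$ and put $F'(w)=F(X^w)$. Then $|F(X)-F'(w)|\le q^{-b}$ for every $X\in\Omega$ with refined word $w$. Applying this to the subsequences of $X^w$ shows that a $0$-core of $X^w$ is a $2q^{-b}$-core of $w$. Thus $F'$ is $(k,2q^{-b})$-label-stable on a finite vocabulary.

Apply Theorem 4.2 with $G=F'$, extended by zero. Append a lookup table for $G$ on words of length at most $k$. One ReLU unit recognizes each padded word from its one-hot labels. The table has $O(q^{kd})$ parameters and a Lipschitz constant polynomial in $q$, so $\delta$ can be taken to be an inverse power of $q$. Given exact refined labels, the uniform error is $\lesssim q^{-b}$.

Two initial blocks compute the one-hot refined labels with ramps of slope $1/\zeta$. They are exact unless some coordinate of some $qv_j+t$ lies within $\zeta$ of an integer. For uniform $t$ and any fixed $X$, this event has probability at most $4Vd\zeta$. Take $\zeta=1/(4Vdq^2)$. For some $t$, the event then has $P_X$-probability at most $q^{-2}$. Because the output is clipped, it adds at most $4q^{-2}$ to the squared error. The size bounds follow from Theorem 4.2 with $Q'$ labels.

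**(b)** Let $k=\lceil(T/c_0)^{1/\alpha}\rceil$, so that $k=o(T)$. We allow $C_1$ to increase during the proof. Theorem 4.2 with $G=F$ and $\varepsilon=2^{1-T}$ gives a selection network with $M,S\le K$ and selection error at most $K2^{-T}$. It remains to approximate $F$ on sequences of length at most $k$. These have at most $kQ^k\le K$ label words.

Fix one such word, and let $f$ be its function from Definition 3.3. At most $(1+t/c_0)^{dk}$ indices $s$ satisfy $\gamma(s)<t$. Hence
$$\Big\|f-\sum_{\gamma(s)<T}\delta_s(f)\Big\|_\infty\le\sum_{m\ge0}2^{-T-m}\Big(1+\frac{T+m+1}{c_0}\Big)^{dk}\le K2^{-T}.$$
The last inequality holds because consecutive terms have ratio at most $\frac12(1+1/T)^{dk}\le\frac34$ for large $T$.

For both kinds of smoothness, $\sum s_{ij}\le\gamma(s)/a^\dagger$. The retained polynomial therefore has at most $K2^{T/a^\dagger}$ terms $\kappa\cos(2\pi\langle r,v\rangle+\varphi)$, with $|\kappa|\le2$ and $\|r\|_\infty\le2^{T/c_0}$.

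For $L\ge2$, the cosine on $[-L,L]$ is approximated within $\zeta$ by a ReLU network of constant width, bounded weights and depth $O(\log^2(1/\zeta)+\log L)$ (Elbrächter et al., 2021, Section III). Use one such network for each term, with $\zeta=2^{-T(1+1/a^\dagger)}$.

For each label word, clip the resulting sum $y$ to $[-1,1]$. Multiply it by the indicator $\iota$ of that word using $\eta(y+\iota-1)-\eta(-y+\iota-1)$, and add over words. This readout has depth $O(T^2)$, at most $K2^{T/a^\dagger}$ parameters, error at most $K2^{-T}$ and Lipschitz constant at most $e^K$. Taking $\delta=2^{-T}e^{-K}$ in Theorem 4.2 completes the proof. ∎

## E. Proof of Theorem 5.1 and Inequality (1)

**Transformer bound.** Theorem 4.3(a) and Lemmas A.1 and A.2, with $\delta=1/n$, give
$$\mathcal R(\hat F,F)\lesssim q^{-2b}+\frac{q^{2kd}(\log q)^{Ck}\log(nV)}{n}.$$
The stated choice of $q$ gives the result.

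**Minimax upper bound.** For a function $G$ on sequences of length at most $2k$, define
$$\bar G(X)=\max_{1\le|A|\le k}\ \min_{1\le|A'|\le k}G(X_{A\cup A'}).\tag{4}$$
Suppose $|G-F|\le\delta$ on the sequences in $\Omega$ of length at most $2k$. Taking $A$ to be a core gives $\bar G\ge F-\delta$ on $\Omega$. Taking $A'$ to be a core gives $\bar G\le F+\delta$.

For each label word of length at most $2k$, McShane's theorem extends $F$ to a Hölder function on the full cube. By the Kolmogorov–Tikhomirov entropy bound, these extensions have a $\delta$-net of log-cardinality $\lesssim\delta^{-2kd/b}$, independent of $\Omega$ and $V$. Apply Lemma A.1 to the functions $\bar G$ with $G$ in this net, using covering radius $1/n$ and $\delta=n^{-b/(2b+2kd)}$. The risk is $\lesssim\delta^2+\delta^{-2kd/b}/n\asymp n^{-2b/(2b+2kd)}$.

**Minimax lower bound.** We use one label and values in the cubes
$$\mathcal C_i=\tfrac{i-1}{2k}\mathbf 1+\big[0,\tfrac1{4k}\big]^d,\qquad i\in[2k].$$
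A token in $\mathcal C_i$ has *type* $i$. For $k\ge2$, let $\Omega$ contain all sequences of such tokens of length at most $V$. For $k=1$, keep only the sequences without a repeated type.

Types $1,\dots,k$ form the first group, and the remaining types form the second. A group is *complete* if all its types occur. When no type repeats, let $x,y\in[0,1]^{kd}$ list the rescaled values of the first and second groups, if complete, in order of type.

Divide $[0,1]^{kd}$ into $q^{kd}$ equal cubes. Let $\phi\in[0,1]$ be $2q$ times the $\ell_\infty$ distance to the union of their boundaries. Put
$$\rho=\frac{q^{-b}}{24k},\qquad g(x)=\rho\phi(x),\qquad h(y)=\rho(1-\phi(y)).$$
Let $\theta(x,y)\in\{0,1\}$ be constant on each of the $m=q^{2kd}$ product cubes. Set $F_\theta=0$ if some type repeats. Otherwise set
$$F_\theta=\begin{cases}0&\text{if neither group is complete},\\ g(x)&\text{if only the first group is complete},\\ h(y)&\text{if only the second group is complete},\\ h(y)+\theta(x,y)\,\eta(g(x)-h(y))&\text{if both are complete}.\end{cases}$$

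The function $F_\theta$ is $(k,0)$-stable. If a type repeats, two tokens of that type form a core. In the first three displayed cases, the empty set, the first group and the second group are cores, respectively. In the last case, $F_\theta$ equals $g(x)$ or $h(y)$, and the corresponding group is a core.

Next we check the Hölder condition. The bump $\eta(g-h)=\rho\,\eta(\phi(x)+\phi(y)-1)$ vanishes on the boundary of every product cube. For a fixed sequence of types, $F_\theta$ is therefore $24kq\rho$-Lipschitz in the original values. It takes values in $[0,\rho]$, and $\min\{\rho,24kq\rho t\}\le t^b$ for all $t\ge0$. Sequences of equal length with different types have distance at least $1/(4k)\ge\rho$. Hence $F_\theta\in\mathcal H_k^b$.

Let $P_X$ generate the types $1,\dots,2k$ in order, with independent uniform values. The $m$ bumps have disjoint supports and squared norms $\kappa\rho^2/m$, where $\kappa=\kappa(k,d)\in(0,1]$. Take $q=\lceil(n/\sigma^2)^{1/(2b+2kd)}\rceil$. Changing one bit of $\theta$ changes the sample law by Kullback–Leibler divergence $n\kappa\rho^2/(2m\sigma^2)\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives minimax risk $\gtrsim\rho^2\asymp n^{-2b/(2b+2kd)}$.

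**Inequality (1).** Take $d=1$ in this construction, keep only the centers of the grid intervals as tokens, and divide by $\rho$. This gives $2^{q^{2k}}$ distinct $\{0,1\}$-valued $(k,0)$-stable functions on a vocabulary of size $Q=2kq$. Their approximants within $1/3$ are $1/3$-separated. Lemma A.2 with $\delta=1/7$ gives (1). ∎

## F. Proof of Theorem 5.2

**(a)** Theorem 4.3(b) and Lemmas A.1 and A.2 give
$$\mathcal R(\hat F,F)\le C(1+\sigma^2)K^C\Big(2^{-2T}+\frac{2^{T/a^\dagger}\log(nV)}n\Big).$$
Substituting $T$ gives the upper bound.

For optimality, fix $m$ and exponents $a'_{ij}>a_{ij}$ for $j\le m$. Let $f$ range over a periodic anisotropic Hölder ball with these exponents. In the mixed case, use only one coordinate attaining $a^\dagger$. Jackson's inequality and the logarithmic bound on Fourier projections give
$$\|\delta_s(f)\|_\infty\lesssim\prod(1+s_{ij})\cdot\min2^{-a'_{ij}s_{ij}}\lesssim2^{-\gamma(s)},$$
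with constants depending on $m$ and $a'$.

Apply a sufficiently small constant multiple of $f$ to the first $m$ values, and output zero on shorter sequences. This function lies in $\mathcal P^\gamma$: the first $m$ positions form an exact core, and the small amplitude gives stability for $k<m$. The classical minimax lower bound for such a ball is of order $n^{-2a^*/(2a^*+1)}$, where $a^*=(\sum1/a'_{ij})^{-1}$ and the sum runs over the coordinates used. Letting $m\to\infty$ and $a'\downarrow a$ makes $a^*$ tend to $a^\dagger$.

**(b)** Let $m=\lceil\log_2n\rceil+1$ and $\rho=2^{-c_0m^\alpha}$. For any $\theta:[Q]^m\to\{0,1\}$, put $F(X)=\rho\,\theta(w_1,\dots,w_m)$, and put $F=0$ on shorter sequences. For $k\ge m$ the first $m$ positions form an exact core. For $k<m$ the whole range of $F$ has length at most $2^{-c_0k^\alpha}$. The function is constant in the values, so $F\in\mathcal P^\gamma$.

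Draw the labels uniformly from $\{1,2\}^m$, and draw the entries of $\theta$ as independent fair bits. At least half of the $2^m$ words are absent from the sample. On each of them, the posterior variance of $F$ is $\rho^2/4$. The Bayes risk is therefore at least $\rho^2/8$. ∎

## G. Proof of Theorem 5.3

Let $q=\lceil(n/\log n)^{1/(2b+2kd)}\rceil$. Draw $t$ uniformly from $[1/4,3/4]$ and form the refined labels of Appendix D. For each nonempty refined word $u$ of length at most $2k$, let $G(u)$ be the average response over the training inputs with that word, clipped to $[-1,1]$. Put $G(u)=0$ if there are no such inputs.

Every grid cell has side at least $1/(4q)$, so each such word has probability $\gtrsim q^{-2kd}$. Chernoff bounds, Gaussian tail bounds and a union bound show that, for large $n$, the following holds with probability at least $1-1/n$. Every such word occurs $\gtrsim nq^{-2kd}\asymp q^{2b}\log n$ times, and $|G(u)-F'(u)|\le C_3q^{-b}$ for all $u$. Here $C_3\ge2$ depends only on $k,d,b,Q,\sigma$.

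Build the network of Appendix D(a) from this $G$, with $\varepsilon=C_3q^{-b}$. On a finite vocabulary, $\Delta$ is the absolute difference of two table entries. The construction in Appendix C is therefore explicit and takes polynomially many operations.

On the above event, the error is $\lesssim q^{-b}$ at every input whose refined labels are computed exactly. For each fixed input, exactness fails with probability at most $q^{-2}$ over $t$. Integrating against $P'$ gives risk $\lesssim q^{-2b}+q^{-2}+1/n$, which is the stated bound.

For the converse, take the two $\{0,1\}$-valued functions from the proof of (1) with $q=1$. Use the labels $1,\dots,2k$ as types, and ignore the values and all other labels. Both functions belong to $\mathcal H_k^b$ on $\mathcal X^{\le V}$. They agree on all sequences shorter than $2k$ and differ by $1$ on the label word $(1,\dots,2k)$. The training laws coincide, so one of the two has test risk at least $1/4$ on that word. ∎
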